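# Necessary and Sufficient Conditions for Gaussian Calibration of Sequential Change Point Detection in High-dimensional Vector Auto-regressive Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tian and Safikhani (2024) monitor a $p$-dimensional vector auto-regression by fitting a Lasso to $n$ training observations and averaging squared prediction errors over a window of length $\omega$. Their normal limit for this statistic requires, among other conditions, that the number $s$ of nonzero coefficients be $O(\omega/\log p)$. We determine the exact range of that limit. For $\log^2p\lesssim\omega=o(n)$ it holds whenever $s=o(n\sqrt{p/\omega})$, with no restriction on individual rows. For arbitrary windows we give three sufficient conditions and prove that all three are necessary when the nonzero coefficients exceed a multiple of the penalty level. We also obtain the law of the run length, prove the lower bound $1/\alpha$ on the average run length asymptotically, and establish power against dense changes. Finally, a recalibrated statistic is shown to be asymptotically normal without sparsity, under correlated and heavy-tailed errors.

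*Key words and phrases:* average run length; Lasso; leave-one-out; sequential data; temporal dependence.

## 1. INTRODUCTION

An alarm is informative only if one knows how often it sounds when nothing has happened. In online change point detection (CPD) this knowledge usually comes from a limit theorem. When the monitored model has many parameters, the error made in fitting it enters every later decision. It is then important to know how complex the model can be before the limit theorem fails.

Much of the high-dimensional theory concerns means. Chen, Wang and Samworth (2022) treat independent Gaussian streams, Gösmann et al. (2022) treat dependent streams, and Wu (2026) calibrates moving sums under strong cross-sectional dependence. Online detection of changes in linear dynamics is studied by Xin, Chiu and Sundaram (2023) and Khamesi et al. (2026). Bastian, Kutta and Langer (2026) monitor held-out residuals of a neural network regression.

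For sparse vector auto-regressive (VAR) models, the closest work is Tian and Safikhani (2024), henceforth TS. It builds on the Lasso theory of Basu and Michailidis (2015) and gives the strongest guarantee we know for the statistic studied here. Let $n$ be the training size, $\omega$ the window length and $s$ the total number of nonzero coefficients. For fixed lag order, Theorem 1 of TS gives a standard normal limit under

$$
s\log p\lesssim\omega=o(n),\qquad s\log p=o(\sqrt{np}),\tag{1.1}
$$

and two further growth conditions. Thus, if each series depends on its own past, the window must be longer than the dimension.

Our main contribution is to replace (1.1), for the same statistic, by conditions that are sufficient and, under a minimum signal assumption, necessary. The critical sparsity is $n\sqrt{p/\omega}$, with no logarithmic factor. For example, when $p=n$ and $\omega\asymp\log^2n$, the admissible range grows from $s=O(\log n)$ to $s=o(n^{3/2}/\log n)$, and this cannot be improved. We also control the run length, which TS examine by simulation, and weaken the conditions of their power theorem.

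The gain comes from a cancellation. Shrinkage inflates the training error and the monitoring error equally, so only the optimism of the training error remains (Efron, 2004; Zou, Hastie and Tibshirani, 2007). To bound it we compare the Lasso with its population version. This comparison, and the device of counting coordinates with a large population subgradient, are due to van de Geer (2018), who treats fixed and independent Gaussian designs. We need matching upper and lower bounds for dependent data without sparsity. Fourth moments of the residuals are handled by a leave-one-out argument in the spirit of El Karoui et al. (2013), in which we delete an innovation rather than an observation.

Sections 2 and 3 recall the model and the algorithm. Section 4 contains the main results, Section 5 treats the recalibrated statistic, and Section 6 concludes. All proofs are in the appendices.

*Notations:* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|v\|_0,\|v\|_1,\|v\|_\infty$ for the usual vector quantities. For matrices, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $|B|_1$ is the sum of absolute entries. Limits are taken as $n\to\infty$. The dimension, window, transition matrices and deterministic time $t$ may all vary with $n$. We put $L=\log(np)$.

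## 2. MODEL FORMULATION

Let $Z_i=(X_{i-1}',\dots,X_{i-h}')'$ and $A=(A_1,\dots,A_h)=(a_{jk})\in\mathbb R^{p\times hp}$. The observations follow

$$
X_i=AZ_i+\varepsilon_i\quad(i\le t^*),\qquad X_i=A^*Z_i+\varepsilon_i\quad(i>t^*).
$$

The training sample is $X_{1-h},\dots,X_n$, and $t^*\ge n$. The case of no change is $t^*=\infty$.

## 3. DETECTION ALGORITHM

The algorithm in this section is that of TS.

### 3.1 Step I: Estimation

Let $\hat A$ be the minimizer, of least Frobenius norm, of $n^{-1}\sum_{i=1}^n\|X_i-BZ_i\|^2+\lambda|B|_1$. With $\hat\varepsilon_i=X_i-\hat AZ_i$, set

$$
\hat\sigma^2=\frac1{np}\sum_{i=1}^n\sum_{j=1}^p\hat\varepsilon_{ij}^2,\qquad
\hat V=\Big|\frac1{np}\sum_{i=1}^n\sum_{j=1}^p\hat\varepsilon_{ij}^4-\hat\sigma^4\Big|.
$$

### 3.2 Step II: Test Statistic

For $t>n-\omega$ and $I_t=\{t+1,\dots,t+\omega\}$, define

$$
\hat R_t=\frac1\omega\sum_{i\in I_t}\|\hat\varepsilon_i\|^2,\qquad
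\hat T_t=\sqrt{\frac{p\omega}{\hat V}}\Big(\frac{\hat R_t}p-\hat\sigma^2\Big).
$$

The alarm sounds when $|\hat T_t|$ exceeds $z_\alpha$, the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$.

## 4. THEORETICAL PROPERTIES

**Assumption 1.** *The $\varepsilon_{ij}$ are independent copies of a fixed centered sub-Gaussian variable with variance $\sigma^2$ and $V=\operatorname{Var}(\varepsilon_{11}^2)>0$.*

**Assumption 2.** *The order $h$ is fixed. The VAR process with matrix $A$ is stable and stationary, and the eigenvalues of its spectral density lie in $[1/K,K]$ for a fixed $K$.*

**Assumption 3.** *The quantity $\ell=n\lambda^2$ satisfies $C_0\log(2p)\le\ell\to\infty$ and $\ell=o(\min\{n,\sqrt{p\omega}\})$, where $C_0$ is a sufficiently large constant.*

All constants depend only on $h$, $K$ and the error law. Independence across coordinates is also used in the proof of TS, and some such condition is needed: for $A=0$ and errors uniform on a sphere, $\hat T_t$ vanishes whenever $\hat A=0$. Assumption 3 holds when $\lambda$ is the usual large multiple of $\sqrt{\log p/n}$, $p\to\infty$ and $\log p=o(n)$.

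Sparsity is not assumed. We use instead the population Lasso

$$
\bar A=\operatorname*{argmin}_B\big\{E\|X_1-BZ_1\|^2+\lambda|B|_1\big\},\qquad \bar D=\bar A-A,
$$

and the two deterministic quantities

$$
s_\lambda=\sum_{j,k}\min(1,a_{jk}^2/\lambda^2)\le s,\qquad \psi=\|\bar D\bar D'\|_F.
$$

Lemma 3 below shows that

$$
\psi\le\|\bar D\|_F^2\le Cs_\lambda\lambda^2\le C'p.\tag{4.1}
$$

Let $t_0=n+m$, where $m=\lceil C_1L\rceil$ and $C_1$ is the constant of Lemma 7. Windows with $t<t_0$ overlap the training sample or follow it closely.

**Theorem 1.** *Let Assumptions 1–3 hold and let there be no change.*

*(a) We have $\hat T_t\xrightarrow{D}\mathcal N(0,1)$ for every sequence $t\ge t_0$, provided that*

$$
\text{(C1)}\ \ \omega=o(n),\qquad \text{(C2)}\ \ s_\lambda=o\big(n\sqrt{p/\omega}\big),\qquad \text{(C3)}\ \ \psi=o(\sqrt p).
$$

*(b) If (C1) holds and $s_\lambda(\ell\sqrt\omega+L^4)=o(n\sqrt p)$, the same limit holds for every sequence $t>n-\omega$.*

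With $\ell\asymp\log p$, even the condition in (b) follows from (1.1). Indeed, $s\ell\sqrt\omega/(n\sqrt p)=(s\ell/\sqrt{np})\sqrt{\omega/n}\to0$, and $s=o(\min\{n,\sqrt{np}\})$ gives $sL^4=o(n\sqrt p)$. The next theorem is a converse to (a) that applies to each individual sequence of models.

**Theorem 2.** *There is a constant $M_0\ge2$ with the following property. Let Assumptions 1–3 hold, let there be no change, and suppose that every nonzero $|a_{jk}|$ is at least $M_0\lambda$, so that $s_\lambda=s$. If $\hat T_t\xrightarrow{D}\mathcal N(0,1)$ for some sequence $t\ge t_0$, then (C1), (C2) and (C3) all hold.*

By (4.1), (C2) implies (C3) when $\omega\gtrsim\ell^2$. This gives an explicit criterion.

**Corollary 2.1.** *In the setting of Theorem 2, let $\omega\gtrsim\ell^2$ and $t\ge t_0$. Then*

$$
\hat T_t\xrightarrow{D}\mathcal N(0,1)\quad\Longleftrightarrow\quad \omega=o(n)\ \text{ and }\ s=o\big(n\sqrt{p/\omega}\big).
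$$

**Remark 1.** For the model $A=0.8I_p$ simulated by TS, $\bar D$ is a multiple of $\lambda I_p$, so (C3) is automatic. The limit then holds if and only if $\omega=o(n)$ and $p\omega=o(n^2)$, whereas (1.1) demands $p\log p\lesssim\omega=o(n)$.

Theorem 2 also covers much denser models. Let $A_1$ be block diagonal, with blocks that are zero or $M_0\lambda$ times a $d\times d$ Hadamard matrix, where $M_0\lambda\sqrt d\le1/2$. This realizes every order of $s$ up to $p\min(p,\lambda^{-2})$.

**Remark 2.** For short windows (C3) is a separate restriction. Take $h=1$, $\ell\asymp\log n$, $d=\lfloor c\lambda^{-2}\rfloor$, $p=d^2$, and enlarge $M_0$ to exceed $\sigma^{-2}$. A $d\times d$ matrix $B$ with independent centered entries in $\{3,-1\}$ satisfies $\|B\|\le C\sqrt d$ and $\|\operatorname{sign}B\|\ge d/3$ with high probability. Fix such a $B$, and let $A$ vanish except for one off-diagonal block $M_0\lambda B$. For small $c$ we have $\|A\|\le1/2$. Moreover, $\bar D=-\lambda\operatorname{sign}(A)/(2\sigma^2)$, so $\psi\gtrsim\sqrt p$. Yet (C1) and (C2) hold whenever $\omega=o(\ell^2)$.

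We turn to false alarms. Let $\mathrm{RL}(z)=\min\{k\ge1:|\hat T_{t_0+k-1}|>z\}$. For independent standard normal $G_i$, put $S_k=\omega^{-1/2}(G_k+\dots+G_{k+\omega-1})$ and $\mathrm{RL}^G(z)=\min\{k\ge1:|S_k|>z\}$.

**Theorem 3.** *Let Assumptions 1–3 hold and let there be no change. For a horizon $N$, put $\kappa=1+\log N$ and $\mu=\sqrt{s_\lambda}\lambda+s_\lambda\lambda^2$. If*

$$
\kappa\omega=o(n),\qquad \sqrt\kappa\,s_\lambda=o\big(n\sqrt{p/\omega}\big),\qquad \kappa^3(\omega^{-1}+\mu^2)=o(p),\tag{4.2}
$$

*then*

$$
\sup_{z>0}\max_{k\le N}\big|P(\mathrm{RL}(z)>k)-P(\mathrm{RL}^G(z)>k)\big|\to0.
$$

*If (4.2) holds with $\kappa=\log(e/\alpha)$, where $\alpha$ may vary with $n$, then $\liminf\alpha\,E\,\mathrm{RL}(z_\alpha)\ge1$.*

The Gaussian reference law accounts for the overlap of windows and depends only on $\omega$ and $z$. The horizon may exceed every power of $n$. Our next result concerns power.

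**Theorem 4.** *Let Assumptions 1–3 hold, let the VAR model with matrix $A^*$ also satisfy Assumption 2, and put $\Delta=A^*-A\ne0$. Suppose that $\omega\to\infty$, $\omega=o(n)$, $s_\lambda=O(n\sqrt{p/\omega})$ and $s_\lambda\lambda^2=o(\|\Delta\|_F^2)$. Then, for $t\ge\max(t^*,t_0)$,*

$$
\hat T_t=\xi_n+\vartheta_n\sqrt{\omega/p}\,\|\Delta\|_F^2,
$$

*where $\xi_n\xrightarrow{D}\mathcal N(0,1)$ and $P(c\le\vartheta_n\le C)\to1$ for positive constants $c,C$.*

In particular, for $t^*\ge t_0$, the window ending at $t^*+\omega$ raises an alarm with probability tending to one if $\sqrt{\omega/p}\,\|\Delta\|_F^2/(1+z_\alpha)\to\infty$.

Theorem 2 of TS needs, in addition to (1.1), a sparse $A^*$ and a squared jump of larger order than both $s\log p/\omega$ and $(\omega p)^{2\eta}s^3\log p/n$, for some $\eta>0$. Here $A^*$ may be dense, and a squared jump of larger order than $s\log p/n$ suffices for the expansion.

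## 5. CALIBRATION WITHOUT SPARSITY

The restrictions in Theorem 2 come from the centering and scaling of $\hat T_t$. Both can be estimated instead by batch means (Carlstein, 1986). Let $\bar R$ and $\hat v^2$ be the sample mean and variance of $\hat R_{t_0+b\omega}$, $0\le b<n_1$, computed from further change-free data.

**Theorem 5.** *Let Assumption 2 hold and let there be no change. Suppose that $\varepsilon_i=\Sigma^{1/2}\eta_i$, where the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Let the $\eta_{ij}$ be independent copies of a fixed standardized variable $\eta$ with $\operatorname{Var}(\eta^2)>0$ and $E|\eta|^{2r}<\infty$ for some $r>2$. Let $\hat A$ be any function of the training sample. If $\omega,n_1\to\infty$, then $(\hat R_t-\bar R)/\hat v\xrightarrow{D}\mathcal N(0,1)$ for every sequence $t\ge t_0$.*

As far as the null limit is concerned, this covers three extensions proposed by TS: general error covariance, heavier tails and non-sparse transition matrices.

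## 6. CONCLUDING REMARKS

The normal limit of the TS statistic can fail for three reasons: sampling noise in $\hat\sigma^2$, optimism of the training error, and correlation left in the residuals by shrinkage. Conditions (C1), (C2) and (C3) exclude these in turn.

Our analysis keeps the lag order fixed and the penalty deterministic. We do not claim that Theorem 1(b) or (4.2) is sharp, or that the detection delay is minimax. Cross-validated penalties, and a converse for coefficients near the penalty level, remain open.

## A. DEFINITIONS

Throughout the appendices $n$ is large, and the generic constants $c,C$ do not depend on $C_0$.

**Definition 1.** Let $W_i=(X_i',Z_i')'$, $\Gamma=EZ_1Z_1'$, $\hat\Gamma=n^{-1}\sum_{i=1}^nZ_iZ_i'$ and $\mathcal F=\sigma(\varepsilon_\tau:\tau\le n)$. Put

$$
g=s_\lambda/n,\qquad \nu=\sqrt{p/\omega}.
$$

Then (C2) reads $g=o(\nu)$, and $\hat T_t=(\hat R_t-p\hat\sigma^2)/(\nu\hat V^{1/2})$.

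**Definition 2.** Let $U=\hat A-\bar A$, $\bar\varepsilon_i=X_i-\bar AZ_i$ and

$$
\zeta=\frac1n\sum_{i=1}^n\bar\varepsilon_iZ_i'-E\bar\varepsilon_1Z_1'.
$$

The $j$th rows of $A,\bar A,\hat A,\bar D,U,\zeta$, written as columns, are $a_j,\bar a_j,\hat a_j,\bar d_j,u_j,\zeta_j$. Put

$$
s_j=\sum_k\min(1,a_{jk}^2/\lambda^2),\qquad H_j=2u_j'\zeta_j-u_j'\hat\Gamma u_j,\qquad H=\sum_jH_j.
$$

With $e_j$ the $j$th unit vector of $\mathbb R^p$, let $\hat\theta_j=(e_j',-\hat a_j')'$, so that $\hat\varepsilon_{ij}=\hat\theta_j'W_i$.

**Definition 3.** Both Lasso problems separate over rows. Their optimality conditions are

$$
E\bar\varepsilon_{1j}Z_1=-\Gamma\bar d_j=\tfrac\lambda2\bar z_j,\qquad
\frac1n\sum_{i=1}^n\hat\varepsilon_{ij}Z_i=\tfrac\lambda2\hat z_j,\tag{A.1}
$$

where $\bar z_j$ and $\hat z_j$ are subgradients of $\|\cdot\|_1$ at $\bar a_j$ and $\hat a_j$. The set $J_j=\{k:|\bar z_{jk}|>1/2\}$ is deterministic and contains the support of $\bar a_j$.

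## B. LEMMAS AND PROOFS

Lemmas 1, 2 and 7 hold both without a change and in the setting of Theorem 4. The others concern the process with matrix $A$.

**Lemma 1.** *We have $\|A\|\le C$ and $cI\preceq EW_iW_i'\preceq CI$. For a constant $\rho\in(0,1)$,*

$$
W_i=\sum_{\tau\le i}\Psi_{i,\tau}\varepsilon_\tau,\qquad \|\Psi_{i,\tau}\|\le C\rho^{2(i-\tau)}.
$$

*Proof.* Let $\mathcal A(z)=I-\sum_lA_lz^l$. The spectral bounds imply that $\mathcal A$ and $\mathcal A^{-1}$ are bounded on $|z|=1$. Taking Fourier coefficients gives $\|A_l\|\le C$, so $\mathcal A$ is $C$-Lipschitz on $|z|\le2$. A Neumann series then bounds $\mathcal A^{-1}$ on an annulus $1\le|z|\le\rho^{-2}$. Stability excludes poles in the unit disc.

For the companion matrix $\mathsf A$, blockwise elimination gives $\|(I-z\mathsf A)^{-1}\|\le C(1+\|\mathcal A(z)^{-1}\|)$. Cauchy's estimate yields $\|\mathsf A^k\|\le C\rho^{2k}$. The same holds for $A^*$. Each block of $\Psi_{i,\tau}$ is a block of a product of at most two such powers. This proves the expansion and the upper covariance bound.

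Given the innovations before time $i-h$, the vector $W_i$ is an affine function of $(\varepsilon_i,\dots,\varepsilon_{i-h})$. The inverse map is block triangular with bounded blocks, which gives the lower covariance bound. ∎

**Lemma 2.** *For a deterministic symmetric $M$ and a finite set $I$, let $\xi=\sum_{i\in I}(W_i'MW_i-EW_i'MW_i)$. Then:*

1. *$\|\xi\|_{L^r}\le C_r\sqrt{|I|}\,\|M\|_F$ for $r\ge2$;*
2. *$P\{|\xi|>C(\sqrt{|I|x}+x)\|M\|_F\}\le2e^{-x}$ for $x>0$;*
3. *$\operatorname{Var}\xi\ge c|I|\,\|M\|_F^2$ if $M\succeq0$.*

*Proof.* By Lemma 1 and Young's inequality, the map $\mathsf T:\varepsilon\mapsto(W_i)_{i\in I}$ has norm at most $C$ on $\ell_2$. Thus $\xi$ is the centered quadratic form in $\varepsilon$ with matrix $Q=\mathsf T'\operatorname{diag}(M,\dots,M)\mathsf T$, where $\|Q\|_F\le C\sqrt{|I|}\|M\|_F$ and $\|Q\|\le C\|M\|_F$.

Whittle (1960) gives $\|\xi\|_{L^r}\le C_r\|Q\|_F$ when the independent entries have bounded moments of order $2r$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $|\xi|\le C(\sqrt x\|Q\|_F+x\|Q\|)$ with probability at least $1-2e^{-x}$. Both extend to countably many variables by truncation. This proves parts 1 and 2.

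For part 3, note that

$$
\operatorname{Var}\xi=V\sum_aQ_{aa}^2+2\sigma^4\sum_{a\ne b}Q_{ab}^2\ge c\|Q\|_F^2.
$$

Write $M=B'B$ and $R=\operatorname{diag}(B,\dots,B)\mathsf T$. Then $\|Q\|_F=\|RR'\|_F$, and the diagonal blocks of $\sigma^2RR'$ are $B(EW_iW_i')B'\succeq cBB'$. ∎

We often apply Lemma 2 as follows. Within either regime, $\varepsilon_i$ is a bounded linear function of $W_i$. Hence, for a deterministic $p\times hp$ matrix $B$,

$$
\|\varepsilon_i-BZ_i\|^2-\|\varepsilon_i\|^2=W_i'M_BW_i,\qquad \|M_B\|_F\le C(\|B\|_F+\|BB'\|_F).\tag{B.1}
$$

This variable has mean $E\|BZ_i\|^2\asymp\|B\|_F^2$.

**Lemma 3.** *For all $j$, we have $\|\bar d_j\|^2\le Cs_j\lambda^2$, $|J_j|\le Cs_j$ and $s_j\lambda^2\le C$.*

*Proof.* The last bound follows from $s_j\lambda^2\le\|a_j\|^2$. Drop $j$, and let $S=\{k:|a_k|>\lambda\}$. By (A.1), $\lambda\|\bar z\|\le C\|\bar d\|$. Since $\bar z_k\bar a_k\ge0$,

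$$
c\|\bar d\|^2\le\bar d'\Gamma\bar d=\tfrac\lambda2\bar z'(a-\bar a)
\le\tfrac\lambda2\sqrt{|S|}\,\|\bar d\|+\tfrac\lambda2\|\bar z\|\|a_{S^c}\|
\le C\lambda\sqrt{s_j}\,\|\bar d\|.
$$

Finally, $|J|\le4\|\bar z\|^2\le C\|\bar d\|^2/\lambda^2$. ∎

Let $q=\min(hp,\lceil K_1/\lambda^2\rceil)$. Let $\mathcal E\in\mathcal F$ be the event on which $\max_{j,k}|\zeta_{jk}|\le\lambda/8$ and

$$
c_1\|v\|^2\le\frac1n\sum_{i=1}^n(v'W_i)^2\le c_2\|v\|^2\qquad\text{whenever }\|v\|_0\le2q.\tag{B.2}
$$

Here $c_1$ is half the lower covariance bound in Lemma 1, and $c_2$ is twice the upper bound. We fix $K_1>64c_2^2$ so large that $|J_j|\le q$ for all $j$, and choose $C_0$ afterwards.

**Lemma 4.** *We have $P(\mathcal E)\to1$. On $\mathcal E$, for all $j$:*

1. *$c_1\|u_j\|^2\le u_j'\hat\Gamma u_j\le H_j\le C\sum_{k\in J_j}\zeta_{jk}^2$;*
2. *$H_j\ge c\sum_{k:|\bar a_{jk}|\ge\lambda}\zeta_{jk}^2$;*
3. *$\|\hat a_j\|_0\le\min(q,Cs_j)$ and $\|\hat a_j-a_j\|^2\le Cs_j\lambda^2$.*

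*Moreover, $\|H1_{\mathcal E}\|_{L^4}\le Cg$.*

*Proof.* Since $\|\bar a_j\|\le C$, Lemma 2 gives $\|\zeta_{jk}\|_{L^r}\le C_r/\sqrt n$ and $P(\max|\zeta_{jk}|>\lambda/8)\le2hp^2e^{-c\ell}\to0$. Next apply Lemma 2 with $M=vv'$ and $x=cn$, for $v$ in a $1/4$-net of the unit sphere of each support. This shows that (B.2) fails with probability at most $2\{9(h+1)p\}^{2q}e^{-cn}$. That bound tends to zero because $q\log(2p)/n\le2K_1/C_0$.

Work on $\mathcal E$ and drop $j$ where convenient. We first bound the support in the standard way (Bickel, Ritov and Tsybakov, 2009). Comparison with the zero vector gives $n^{-1}\sum_i\hat\varepsilon_{ij}^2\le c_2$. If the support of $\hat a$ contains a set $S$ of size $q$, then

$$
q\lambda^2/4=\Big\|\frac1n\sum_{i=1}^n\hat\varepsilon_{ij}Z_{i,S}\Big\|^2\le c_2^2,
$$

which is impossible unless $q=hp$. Together with (B.2), this gives

$$
\|\hat a_j\|_0\le q,\qquad\|\hat\theta_j\|\le C.\tag{B.3}
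$$

By the choice of $K_1$, the same argument proves (B.3) for any data satisfying (B.2) with constants $c_1/4$ and $4c_2$.

*Part 1.* Subtracting the equations in (A.1) gives

$$
\zeta-\hat\Gamma u=\tfrac\lambda2(\hat z-\bar z).\tag{B.4}
$$

Each product $(\hat z_k-\bar z_k)u_k$ is nonnegative, and it is at least $|u_k|/2$ for $k\notin J$. Hence

$$
u'\hat\Gamma u+\tfrac\lambda4\|u_{J^c}\|_1\le u'\zeta\le\|u\|\|\zeta_J\|+\tfrac\lambda8\|u_{J^c}\|_1.
$$

As $u$ is $2q$-sparse, we obtain $\|u\|\le\|\zeta_J\|/c_1$ and $u'\hat\Gamma u\le u'\zeta\le2\|u\|\|\zeta_J\|$. This proves part 1. The moment bound on $H$ follows from Minkowski's inequality and Lemma 3.

*Part 2.* The vector $u$ minimizes $F(v)=v'\hat\Gamma v-2v'\zeta+\lambda b(v)$, where $b(v)=\|\bar a+v\|_1-\|\bar a\|_1-\bar z'v\ge0$. Thus $H_j\ge-F(u)\ge-F(v)$ for every $v$. Take $S=\{k:|\bar a_k|\ge\lambda\}$ and $v=\gamma\zeta_S$, with $\gamma=\min(1,1/c_2)$. Adding $v$ changes no sign of $\bar a$, so $b(v)=0$ and $-F(v)\ge\gamma\|\zeta_S\|^2$.

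*Part 3.* Part 1 gives $H_j\le Cs_j\lambda^2$, and with Lemma 3 this proves the error bound. On $S=\operatorname{supp}(\hat a)\setminus J$, (B.4) gives $|(\hat\Gamma u)_k|\ge\lambda/8$. Therefore $|S|\lambda^2/64\le c_2u'\hat\Gamma u\le Cs_j\lambda^2$. ∎

**Lemma 5.** *With probability tending to one, $|\hat\varepsilon_{ij}|+\|W_i\|_\infty\le C\sqrt L$ for all $j$ and all $1\le i\le2n$.*

*Proof.* We have $qL/n\le10K_1/C_0$. Indeed, $L\le5\log p$ if $p\ge n^{1/4}$, and $q\le hn^{1/4}$ otherwise.

Let $\delta_{i,\tau}=\Psi_{i,\tau}\varepsilon_\tau$, with $\delta_{i,\tau}=0$ for $\tau>i$, and let $W_i^\tau=W_i-\delta_{i,\tau}$. A superscript $\tau$ marks quantities computed from $W_1^\tau,\dots,W_n^\tau$. These are independent of $\varepsilon_\tau$. With probability tending to one, for all $j$, $1\le i\le2n$ and $\tau\le i$,

$$
\|\delta_{i,\tau}\|_\infty\le C\sqrt L\rho^{i-\tau},\qquad
|\delta_{i,\tau}'\hat\theta_j^\tau|\le C\sqrt L\rho^{i-\tau}\|\hat\theta_j^\tau\|.\tag{B.5}
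$$

Indeed, each scalar inequality fails with probability at most $2\exp(-3L\rho^{-2(i-\tau)})$, and these probabilities sum to $O(np\,e^{-3L})$.

Work on the intersection of this event with $\mathcal E$. Then $\|W_i\|_\infty$ and $\|W_i^\tau\|_\infty$ are at most $C\sqrt L$. For $2q$-sparse $v$,

$$
\frac1n\sum_{i=1}^n(v'\delta_{i,\tau})^2\le C\frac{qL}n\|v\|^2\le\frac{c_1}4\|v\|^2.
$$

So every perturbed sample satisfies (B.2) with constants $c_1/4$ and $4c_2$, and hence satisfies (B.3).

Fix $j$ and define the finite number

$$
R=\sup_{1\le i\le2n,\ \tau\le i}\rho^{-(i-\tau)}|\delta_{i,\tau}'\hat\theta_j|.
$$

Then $|\hat\varepsilon_{ij}|\le R/(1-\rho)$. Deleting $\varepsilon_\tau$ changes the score at $\hat a_j$ by

$$
f=\frac1n\sum_{i=1}^n\big(Z_i^\tau\,\hat\theta_j'W_i^\tau-Z_i\,\hat\theta_j'W_i\big)
=-\frac1n\sum_{i=1}^n\big\{Z_i^\tau\,\hat\theta_j'\delta_{i,\tau}+(Z_i-Z_i^\tau)\hat\varepsilon_{ij}\big\}.
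$$

Summing the geometric series gives $\|f\|_\infty\le C\sqrt LR/n$.

For $w=\hat a_j^\tau-\hat a_j$, the optimality conditions give $f-\hat\Gamma^\tau w=\frac\lambda2(\hat z_j^\tau-\hat z_j)$, so $w'\hat\Gamma^\tau w\le w'f$. Since $w$ is $2q$-sparse,

$$
\|w\|_1^2\le2q\|w\|^2\le Cq\|w\|_1\|f\|_\infty.
$$

Now use $|\delta_{i,\tau}'\hat\theta_j|\le|\delta_{i,\tau}'\hat\theta_j^\tau|+\|w\|_1\|\delta_{i,\tau}\|_\infty$ and (B.5) to get

$$
R\le C\sqrt L+C(qL/n)R.
$$

For large $C_0$ the last coefficient is below $1/2$, and so $R\le C\sqrt L$. ∎

**Lemma 6.** *We have $p\hat\sigma^2=p\sigma^2+O_p(s_\lambda\lambda^2+\sqrt{p/n})$ and*

$$
|\hat V-V|=O_p\Big((np)^{-1/2}+\sqrt{s_\lambda\lambda^2/p}+Lg/p\Big).
$$

*In particular, $\hat V=O_p(1)$ always, and $\hat V\xrightarrow{p}V$ if $g=O(\nu)$.*

*Proof.* Expanding the square gives

$$
p\hat\sigma^2=\frac1n\sum_{i=1}^n\|\bar\varepsilon_i\|^2-H+2\langle U,\bar D\Gamma\rangle.
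$$

On $\mathcal E$ the last two terms are $O(s_\lambda\lambda^2)$. The first claim now follows from (B.1), Lemma 2 and (4.1).

Let $x_{ij}=\hat\varepsilon_{ij}-\varepsilon_{ij}=-\bar d_j'Z_i-u_j'Z_i$, and write "av" for the average over $1\le i\le n$ and $j\le p$. The variables $\bar d_j'Z_i$ are sub-Gaussian with norm at most $C\|\bar d_j\|\le C$. Thus $\operatorname{av}(\bar d_j'Z_i)^r=O_p(s_\lambda\lambda^2/p)$ for $r=2,4$. Also, $\operatorname{av}(u_j'Z_i)^2\le H/p$ on $\mathcal E$, and $H=O_p(g)$.

By Lemma 5 and a union bound, $|u_j'Z_i|\le|\hat\varepsilon_{ij}|+|\bar\varepsilon_{ij}|\le C\sqrt L$ uniformly, with probability tending to one. Consequently,

$$
\operatorname{av}x_{ij}^2=O_p(s_\lambda\lambda^2/p),\qquad
\operatorname{av}x_{ij}^4=O_p(s_\lambda\lambda^2/p+Lg/p).
$$

The bound on $\hat V$ follows from $|(\varepsilon+x)^r-\varepsilon^r|\le C(|\varepsilon|^{r-1}|x|+|x|^r)$ for $r=2,4$ and the Cauchy–Schwarz inequality.

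All its terms are bounded, because $s_\lambda\lambda^2\le Cp$ and $Lg/p\le CqL/n$. If $g=O(\nu)$, then $s_\lambda\lambda^2/p=O(\ell/\sqrt{p\omega})\to0$ and $Lg/p\lesssim L\min(p^{-1/2},p/n)\to0$. ∎

**Lemma 7.** *Obtain $W_i^\circ$ from $W_i$ by replacing the $\varepsilon_\tau$, $\tau\le n$, with independent copies. Then $(W_i^\circ)$ has the law of $(W_i)$ and is independent of $\mathcal F$. For a large enough constant $C_1$,*

$$
E\sum_{i>n+m}\|W_iW_i'-W_i^\circ W_i^{\circ\prime}\|_F\le C(np)^{-5}.
$$

*Proof.* The first claims hold by construction. By Lemma 1, $E\|W_i-W_i^\circ\|^2\le Cp\rho^{4(i-n)}$ and $E\|W_i\|^2\le Cp$. The sum is therefore at most $Cp\rho^{2m}$. ∎

## C. PROOF OF THEOREMS

By Lemma 7 and (B.3), replacing $W_i$ by $W_i^\circ$ changes $\omega\hat R_t$ by $O_p((np)^{-4})$, uniformly in $t\ge t_0$. For such windows we make this replacement and drop the superscript. The monitored data are then independent of $\mathcal F$.

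Assumption 3 forces $p\omega\to\infty$, so the central limit theorem gives

$$
\Xi_t/\nu\xrightarrow{D}\mathcal N(0,V),\qquad\text{where }\ \Xi_t=\frac1\omega\sum_{i\in I_t}(\|\varepsilon_i\|^2-p\sigma^2).\tag{C.1}
$$

### Proof of Theorem 1

*Part (a).* Substituting $\hat\varepsilon_i=\bar\varepsilon_i-UZ_i$ gives the identity $\hat R_t-p\hat\sigma^2=Y_1+Y_2+Y_3$, where

$$
\begin{aligned}
Y_1&=\frac1\omega\sum_{i\in I_t}\|\bar\varepsilon_i\|^2-\frac1n\sum_{i=1}^n\|\bar\varepsilon_i\|^2,\\
Y_2&=-2\Big\langle U,\ \frac1\omega\sum_{i\in I_t}\bar\varepsilon_iZ_i'-E\bar\varepsilon_1Z_1'\Big\rangle,\\
Y_3&=H+\frac1\omega\sum_{i\in I_t}\|UZ_i\|^2.
\end{aligned}
$$

The following three bounds do not use (C1)–(C3).

- Term $Y_1$ has mean zero. By (B.1), (4.1) and Lemma 2,
$$
\|Y_1-\Xi_t\|_{L^4}\le C\frac{\|\bar D\|_F+\psi}{\sqrt\omega}+C\frac{\sqrt p+\psi}{\sqrt n}.\tag{C.2}
$$
- Term $Y_2$ has mean zero given $\mathcal F$. As a quadratic form in $W_i$, the variable $\bar\varepsilon_i'UZ_i$ has a matrix of Frobenius norm at most $C(1+\|\bar D\|)\|U\|_F$. Since $\|\bar D\|^2\le\psi$, Lemmas 2 and 4 give
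$$
\|Y_21_{\mathcal E}\|_{L^4}\le C\sqrt{g(1+\psi)/\omega}.\tag{C.3}
$$
- In term $Y_3$, the second summand has conditional $L^4$ norm at most $C\|U\|_F^2$. By Lemma 4,
$$
\|Y_31_{\mathcal E}\|_{L^4}\le Cg.\tag{C.4}
$$

Under (C3), $\|\bar D\|_F^2\le\sqrt p\,\psi=o(p)$. Hence (C1)–(C3) make all three bounds $o(\nu)$. Lemma 6 and (C.1) complete the proof.

*Part (b).* The hypothesis gives $s_\lambda\lambda^2=o(\nu)$, and hence (C2) and (C3). It remains to treat $n-\omega<t<t_0$, for which we use the original data.

Let $n_0=n-\omega-m\sim n$. Let $\tilde A$ be the Lasso fitted to the first $n_0$ observations with the same $\lambda$, with residuals $\tilde\varepsilon_i$ and subgradients $\tilde z_j$. After doubling $C_0$, the lemmas apply to $\tilde A$.

Put $\Lambda=\sqrt{\omega\ell}+L^2$. We claim that, with probability tending to one,

$$
\Big|v'\sum_{i\in I}\tilde\varepsilon_{ij}Z_i\Big|\le C\Lambda\sqrt{s_j}\,\|v\|\tag{C.5}
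$$

for all $j$, all $Cs_j$-sparse $v$, and each of the sets $I=(n_0,n_0+m]$, $(n-\omega,n]$ and $I_t$.

For the first set, Lemma 5 bounds each coordinate of the sum by $CmL\le C\Lambda$. For the other two, apply Lemma 7 at $n_0$ and condition on $\tilde A$. The mean of the sum is $-\omega\Gamma(\tilde a_j-a_j)$, whose norm is at most $C\omega\lambda\sqrt{s_j}\le C\Lambda\sqrt{s_j}$. Lemma 2 with $x=\min(\ell,3L)$ bounds all $hp^2$ centered coordinates by $C\Lambda$. This proves (C.5).

The vector $w_j=\hat a_j-\tilde a_j$ is $\min(2q,Cs_j)$-sparse and satisfies

$$
\hat\Gamma w_j+\tfrac\lambda2(\hat z_j-\tilde z_j)=\frac1n\sum_{n_0<i\le n}\tilde\varepsilon_{ij}Z_i-\frac{(\omega+m)\lambda}{2n}\tilde z_j.
$$

Multiply by $w_j$ and use (B.2), (C.5) and $(\omega+m)\lambda\le C\Lambda$. This gives $\|w_j\|\le C\Lambda\sqrt{s_j}/n$.

By stationarity, the upper bound in (B.2) also holds on $(n,2n]$ with probability tending to one. As $I_t\subset[1,2n]$, we obtain

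$$
\Big|\sum_{i\in I_t}(\|\hat\varepsilon_i\|^2-\|\tilde\varepsilon_i\|^2)\Big|
\le C\sum_j\big(\Lambda\sqrt{s_j}\|w_j\|+n\|w_j\|^2\big)\le\frac{Cs_\lambda\Lambda^2}n=o(\omega\nu).
$$

Finally, Lemma 7, Lemma 2 and (B.1) with $B=\tilde A-A$ give

$$
\frac1\omega\sum_{i\in I_t}\|\tilde\varepsilon_i\|^2=p\sigma^2+\Xi_t+O_p\Big(s_\lambda\lambda^2+\sqrt{s_\lambda\lambda^2/\omega}\Big).
$$

The remainder is $o_p(\nu)$. Apply Lemma 6 and (C.1). ∎

### Proof of Theorem 2

*Step 1: a lower bound on the optimism.* Since $\|\bar D\|_F^2\le Cs\lambda^2$, at most $Cs/(M_0-1)^2$ of the nonzero entries of $A$ have $|\bar a_{jk}|<\lambda$. For large $M_0$, at least $s/2$ entries therefore have $|\bar a_{jk}|\ge\lambda$. Also, $s_j\lambda^2\le\|a_j\|^2/M_0^2$, so $\|\bar d_j\|\le C/M_0$. Write

$$
\zeta_{jk}=\frac1n\sum_{i=1}^n\varepsilon_{ij}Z_{ik}-\big((\hat\Gamma-\Gamma)\bar d_j\big)_k.
$$

The first term has variance $\sigma^2\Gamma_{kk}/n$, and the second has variance at most $C/(M_0^2n)$. Hence $E\zeta_{jk}^2\ge c/n$ for large $M_0$. Moreover, $E\zeta_{jk}^21_{\mathcal E^c}\le CP(\mathcal E^c)^{1/2}/n$. Part 2 of Lemma 4 now yields

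$$
EY_31_{\mathcal E}\ge EH1_{\mathcal E}\ge cg.\tag{C.6}
$$

*Step 2: a lower bound on the variance.* For a finite set $I$, write

$$
\sum_{I}\|\bar\varepsilon_i\|^2=\sum_I\|\varepsilon_i\|^2+Q_I,\qquad
Q_I=\sum_I\|\bar DZ_i\|^2-2\sum_I\varepsilon_i'\bar DZ_i.
$$

As a quadratic form in the innovations, $Q_I$ has a nonnegative diagonal, because its second sum has zero diagonal. Its covariance with $\sum_I\|\varepsilon_i\|^2$ is $V$ times a sum of diagonal entries, and so is nonnegative. By parts 1 and 3 of Lemma 2, the standard deviation of $Q_I$ is at least $\sqrt{|I|}(c\psi-C\|\bar D\|_F)$.

The two averages in $Y_1$ are independent. Therefore

$$
v^2:=\operatorname{Var}Y_1\ge\Big(\frac1\omega+\frac1n\Big)\Big\{Vp+(c\psi-C\|\bar D\|_F)_+^2\Big\}.\tag{C.7}
$$

Since $\|\bar D\|_F\le C\sqrt p$, this implies $v\ge c(\sqrt p+\psi)(\omega^{-1/2}+n^{-1/2})\ge c\nu$. By (C.2)–(C.4),

$$
\|Y_1\|_{L^4}\le Cv,\qquad\|Y_21_{\mathcal E}\|_{L^4}\le C\sqrt{gv},\qquad\|Y_31_{\mathcal E}\|_{L^4}\le Cg.
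$$

Let $Y=(Y_1+Y_2+Y_3)1_{\mathcal E}$. Then $\|Y\|_{L^4}\le C(g+v)$. Since $EY_11_{\mathcal E}=o(v)$ and $EY_21_{\mathcal E}=0$, (C.6) gives $EY\ge cg-o(v)$. Consequently, along any subsequence,

$$
EY=o(g+v)\quad\Longrightarrow\quad g=o(v)\ \text{ and }\ EY^2\sim v^2.\tag{C.8}
$$

*Step 3: conclusion.* Suppose that $\hat T_t\xrightarrow{D}\mathcal N(0,1)$. Since $\hat V=O_p(1)$, we have $Y=O_p(\nu)$. If $(g+v)/\nu\to\infty$ along a subsequence, then $Y/(g+v)\to0$ in probability there, and hence in $L^2$. This contradicts (C.8). Thus $g+v\asymp\nu$.

Lemma 6 now gives $\hat V\xrightarrow{p}V$, so $Y/\nu\xrightarrow{D}\mathcal N(0,V)$. The fourth moments are bounded, so the first two moments converge. By (C.8), $g=o(\nu)$, which is (C2), and $v^2\sim Vp/\omega$.

Furthermore, $\|\bar D\|_F^2\le C\ell g=o(p)$ by Assumption 3. Comparing $v^2\sim Vp/\omega$ with (C.7) forces $\omega/n\to0$ and $\psi=o(\sqrt p)$. ∎

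### Proof of Theorem 3

All maxima below are over $t_0\le t<t_0+N$. On $\mathcal E$, (B.1) with $B=\hat A-A$ gives $\|M_B\|_F\le C\mu$. Lemma 2 and a union bound yield

$$
\max_t|\hat R_t-E(\hat R_t\mid\mathcal F)-\Xi_t|=O_p(\kappa\mu/\sqrt\omega).
$$

Take conditional expectations in the identity used for Theorem 1(a). Since $\psi\le C\mu=o(\sqrt p)$,

$$
E(\hat R_t\mid\mathcal F)-p\hat\sigma^2=E(Y_1\mid\mathcal F)+H+\operatorname{tr}(U\Gamma U')=O_p\big(\sqrt{p/n}+g\big),
$$

and this quantity does not depend on $t$. By (4.2), both errors are $o_p(\nu/\sqrt\kappa)$.

We next use the theorem of Komlós, Major and Tusnády (1976). For i.i.d. centered variables with a moment generating function finite near zero, it couples the first $k$ partial sums to a Brownian motion of the same variance, with maximal error $O_p(\log k)$. Apply it to the variables $\varepsilon_{ij}^2-\sigma^2$, $i>t_0$, in lexicographic order. On a suitable probability space,

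$$
\max_t\Big|\frac{\Xi_t}{\nu\sqrt V}-S_{t-t_0+1}\Big|=O_p\Big(\frac{\kappa+\log(p\omega)}{\sqrt{p\omega}}\Big)=o_p(\kappa^{-1/2}).
$$

We also have $\kappa|\hat V-V|\xrightarrow{p}0$. For the first two terms in Lemma 6, use $\kappa\le(p\omega)^{1/3}\le(np)^{1/3}$ and $\kappa\mu=o(\sqrt p)$. For the third, $\kappa Lg/p\le L(p\omega)^{-1/3}\to0$ when $p\ge n^{1/4}$, and otherwise $\kappa Lg/p\le\kappa Lhp/n\le hLn^{-1/3}$.

Since $\max_{k\le N}|S_k|=O_p(\sqrt\kappa)$, we conclude that

$$
\max_t|\hat T_t-S_{t-t_0+1}|=o_p(\kappa^{-1/2}).
$$

By Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017), the maximum of $d$ jointly Gaussian standard variables falls in an interval of length $\epsilon$ with probability at most $\epsilon(\sqrt{2\log d}+2)$. Applying it to $\pm S_1,\dots,\pm S_k$ proves the first assertion.

For a centered Gaussian vector, Šidák's (1967) inequality gives $P(\max_{i\le k}|S_i|\le z)\ge\prod_{i\le k}P(|S_i|\le z)$. Fix $x\ge1$ and take $N=\lceil x/\alpha\rceil$, for which (4.2) holds. Then

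$$
\alpha E\,\mathrm{RL}(z_\alpha)\ge\alpha\sum_{k=0}^{N-1}\{(1-\alpha)^k-o(1)\}\ge1-e^{-x}-o(1).
$$

Let $x\to\infty$. ∎

### Proof of Theorem 4

For $i\in I_t$ we have $\hat\varepsilon_i=\varepsilon_i-BZ_i$, where $B=\hat A-A^*$. By Lemma 4, $\|B\|_F=(1+o(1))\|\Delta\|_F$ on $\mathcal E$. Conditioning on $\mathcal F$ and using (B.1) and Lemma 2, we get

$$
\hat R_t=p\sigma^2+\Xi_t+\frac1\omega\sum_{i\in I_t}E(\|BZ_i\|^2\mid\mathcal F)+O_p\Big(\frac{\|\Delta\|_F+\|\Delta\|_F^2}{\sqrt\omega}\Big).
$$

On $\mathcal E$, Lemma 1 places the third term between two positive constant multiples of $\|\Delta\|_F^2$.

Since $\omega\to\infty$ and $\|\Delta\|_F/\sqrt\omega\le(p\omega)^{-1/4}(\|\Delta\|_F^2+\nu)$, the remainder is $o_p(\|\Delta\|_F^2+\nu)$. By Lemma 6, so is $p\hat\sigma^2-p\sigma^2$, and $\hat V\xrightarrow{p}V$. Divide by $\nu\hat V^{1/2}$ and use (C.1), assigning the $o_p(\nu)$ errors to $\xi_n$ and the $o_p(\|\Delta\|_F^2)$ errors to $\vartheta_n$. ∎

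### Proof of Theorem 5

With $\eta$ as the innovation sequence, the proofs of Lemmas 1 and 7 are unchanged. So are those of part 3 of Lemma 2, and of part 1 up to order $r$.

Let $B=(I,-\hat A)$, $M=B'B/\|B'B\|_F$ and

$$
\xi_t=\omega^{-1/2}\sum_{i\in I_t}\{W_i'MW_i-\operatorname{tr}(M\,EW_1W_1')\}.
$$

The statistic is unchanged if every $\hat R_t$ is replaced by $\xi_t$. By Lemma 7, we may take the $W_i$ independent of $M$, at a cost of $o_p(1)$ uniformly in $t\ge t_0$. It therefore suffices to prove the limit along an arbitrary deterministic sequence of matrices $M\succeq0$ with $\|M\|_F=1$. For such a sequence, $c\le\operatorname{Var}\xi_t\le C$.

Let $\xi_t^{[k]}$ be the centered sum obtained by truncating the expansion of each $W_i$ at lag $k$. Truncation changes the operator $\mathsf T$ of Lemma 2 by at most $C\rho^{2k}$ in norm. Hence $\|\xi_t-\xi_t^{[k]}\|_{L^2}\le C\rho^{2k}$.

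Fix a large $k$. The summands of $\xi_t^{[k]}$ are stationary and $k$-dependent, with bounded moments of order $r>2$, and $\operatorname{Var}\xi_t^{[k]}$ is bounded below. The central limit theorem for such arrays (Berk, 1973) shows that $\xi_t^{[k]}$, standardized, is asymptotically normal.

For $\omega\ge k$, the variables $\xi^{[k]}_{t_0+b\omega}$ are 1-dependent in $b$, with bounded $r$th moments. The weak law of large numbers thus applies to them and to their squares.

Letting $k\to\infty$ gives $\xi_t/\sqrt{\operatorname{Var}\xi_t}\xrightarrow{D}\mathcal N(0,1)$. It also shows that the sample mean of the $\xi_{t_0+b\omega}$ is $o_p(1)$ and that their sample variance is $\operatorname{Var}\xi_t+o_p(1)$. Slutsky's theorem completes the proof. ∎
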